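\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\numberwithin{equation}{section}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\operatorname{var}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}

\begin{center}
{\large\bf The Strong Oracle Property for the Interval-Censored Cox Model\\[2pt]
with Diverging Sparsity and Optimal Signal Strength}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:} We study folded concave penalized nonparametric maximum likelihood estimation in the Cox model with interval-censored data, $p$ covariates and $s$ nonzero coefficients. In ultra-high dimension, the oracle property was known for some local maximizer, when $s$ and the nonzero coefficients are fixed and the thresholding parameter is of larger order than $n^{-1/3}$. We let $s$ diverge and the coefficients tend to zero. Under a Lipschitz condition on the inspection process, exact selection holds once the threshold and the smallest signal exceed a multiple of $(1+s/\sqrt n)\{\log(p\vee n)/n\}^{1/2}$. This signal strength is optimal for $s=O(\sqrt n)$ and $p\ge n$. The estimator is asymptotically normal and efficient if $s^2\log n=o(n)$. Without the Lipschitz condition, we show that the order $n^{-1/3}$ cannot be lowered. For SCAD and MCP, under a restricted eigenvalue condition, every global maximizer is an oracle estimator, $O(1+\log s)$ weighted lasso fits find one, and the generalized information criterion selects the true model.

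\vspace{6pt}
\noindent{\it Key words and phrases:} Cox model, diverging sparsity, generalized information criterion, interval censoring, strong oracle property.
\end{quotation}

\section{Introduction}

The onset of a chronic disease is usually known only to lie between two examinations. Genetic studies of such outcomes involve far more candidate predictors than subjects, and the relevant predictors may be numerous and individually weak. A theory of variable selection for these studies should say how many effects can be recovered, and how small they may be.

For fully observed responses these questions are well understood. The SCAD penalty (Fan and Li, 2001) and the MCP (Zhang, 2010) have the oracle property in ultra-high dimensional generalized linear models (Fan and Lv, 2011). Global solutions were analyzed by Zhang and Zhang (2012), and the local linear approximation of Zou and Li (2008) by Zhang (2013) and Fan, Xue and Zou (2014). Tuning by information criteria was justified by Fan and Tang (2013) and Wang, Kim and Li (2013). For the Cox model under right censoring, Bradic, Fan and Jiang (2011) obtained the oracle property, with asymptotic normality for $s=o(n^{1/3})$; see Nishiyama (2026) for a recent treatment with fixed $s$. These analyses use an explicit likelihood or partial likelihood.

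Under interval censoring the baseline hazard cannot be eliminated, and its nonparametric maximum likelihood estimator (NPMLE) converges at the rate $n^{-1/3}$. Li, Pak and Todem (2020) and Zhang, Li and Weng (2023) treat fixed $p$, and Zhao et al.\ (2020) let $p$ grow more slowly than $n$. Ekvall and Bottai (2023) give lasso rates in parametric models. The work closest to ours is Pak et al.\ (2024), who allow $\log p=O(n^\delta)$ with $\delta<1$. Their main theorem gives the oracle property for one local maximizer of the penalized profile likelihood. It requires that $s$ and the nonzero coefficients stay fixed, and that the thresholding parameter satisfy $\theta_n\gg n^{\max\{-1/3,(\delta-1)/2\}}$. They pose diverging $s$ as an open problem, and conjecture that the generalized information criterion (GIC) is consistent.

We improve that theorem in four respects, keeping the same objective function and placing no bound or sieve on the baseline hazard. First, $s$ may diverge, up to the order $n^{2/3}/(\log n)^{1/3}$ when $p$ is polynomial in $n$. Second, under a Lipschitz condition on the inspection process, the threshold and the signals may be of order $(\log p/n)^{1/2}$ when $s=O(\sqrt n)$ and $p\ge n$. No procedure can select signals of smaller order. We also prove that $n^{-1/3}$ is the correct barrier for the threshold when the Lipschitz condition is dropped. Third, for SCAD and MCP the conclusion holds for every global maximizer over $\R^p$, and for the output of an explicit algorithm. Fourth, we prove the conjectured consistency of the GIC, with no cap on the size of the candidate models.

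The obstacle to diverging $s$ identified by Pak et al.\ (2024) is the Hessian of the profile likelihood, which has no closed form. Our proofs never use it. They rest on a pointwise likelihood inequality that tolerates infinite values of the NPMLE, an expansion of the profile score whose remainder is explicit in $s$, and a curvature bound for the profile likelihood that is valid down to distances of order $n^{-1/2}$. Several ingredients are borrowed. Concavity in the log cumulative hazard goes back to Burridge (1981) and Pratt (1981). Composing a least favorable direction with the NPMLE is the device of Huang (1996) and Murphy and van der Vaart (2000), and such directions are obtained from integral equations in Zeng, Mao and Lin (2016). The curvature bound uses the small-ball method of Mendelson (2015). Given that bound, the arguments for global maximizers and for the algorithm follow the lines of Zhang and Zhang (2012) and Zhang (2013).

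Section 2 describes the model and the procedures. Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the Supplementary Material that follows.

We write $I(\cdot)$ for an indicator, $a\vee b=\max(a,b)$, $a_+=a\vee0$ and $\bar p=p\vee n$. The $\ell_q$ norm is $\|\cdot\|_q$, and $\clip_B(a)$ is the point of $[-B,B]$ nearest to $a$. The law of one subject is $P$, and the empirical measure is $\Pn$.

\section{Methodology}

\subsection{Set-up}

Given $Z\in\R^p$, the failure time $T$ has cumulative hazard $\Lambda_0(t)\exp(\beta_0^\top Z)$. A subject is inspected at times $V_1<\dots<V_K$, where $(K,V_1,\dots,V_K)$ is independent of $T$ given $Z$. Put $V_0=0$ and $V_{K+1}=\infty$, and let $(L,R]$ be the interval $(V_{k-1},V_k]$ that contains $T$. We observe $n$ independent copies of $(L,R,Z)$. The whole distribution may depend on $n$.

\subsection{Likelihood}

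Let the inspection times lie in $[\zeta,\tau]\subset(0,\infty)$. We work with $H=\log\Lambda$, which ranges over all nondecreasing functions from $[\zeta,\tau]$ to $[-\infty,\infty]$, with the conventions $H(0)=-\infty$ and $H(\infty)=\infty$. Put $H_0=\log\Lambda_0$ and
\[
F(u)=1-\exp(-e^u),\qquad \ell(u_L,u_R)=\log\{F(u_R)-F(u_L)\}.
\]
The log likelihood and the normalized log profile likelihood are
\[
l_n(\beta,H)=\sum_{i=1}^n\ell\{H(L_i)+\beta^\top Z_i,\ H(R_i)+\beta^\top Z_i\},\qquad
l_{pn}(\beta)=\frac1n\max_H l_n(\beta,H).
\]
The function $l_{pn}$ is concave and continuously differentiable (Lemma \ref{concave}); its gradient is $\dot l_{pn}$. It does not change when a constant vector is added to all $Z_i$, so the conditions below may be checked after centering $Z$.

\subsection{Variable selection}

For a penalty $p_\theta$ with thresholding parameter $\theta=\theta_n$, the objective function of Pak et al.\ (2024) is
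\begin{equation}\label{obj}
\mathcal C(\beta)=l_{pn}(\beta)-\sum_{j=1}^p p_{\theta_n}(|\beta_j|).
\end{equation}
The local linear approximation starts from $\beta^{(0)}=0$ and iterates
\begin{equation}\label{lla}
\beta^{(k+1)}\in\arg\max_{\beta\in\R^p}\Big\{l_{pn}(\beta)-\sum_{j=1}^p p'_{\theta_n}(|\beta_j^{(k)}|)\,|\beta_j|\Big\}.
\end{equation}
Each step is a concave program in $\beta$ and at most $2n$ ordered values of $H$. The first step is the lasso.

\subsection{Thresholding parameter tuning}

Candidate estimates are compared through
\[
\mathrm{GIC}(\beta,H)=-2l_n(\beta,H)+a_n\|\beta\|_0 .
\]
The choice of Fan and Tang (2013), adopted by Pak et al.\ (2024), is $a_n=\log(\log n)\log p$.

\section{Theoretical properties}

Label the covariates so that $\beta_0$ has support $\{1,\dots,s\}$, $s\ge1$, and split vectors accordingly, as in $\beta=(\beta_1,\beta_2)$ and $Z=(Z_1,Z_2)$. An \emph{oracle NPMLE} is a maximizer of $l_{pn}$ subject to $\beta_2=0$. Let $\I$ be the efficient information for $\beta$, given explicitly in \eqref{info}. Its leading $s\times s$ block $\I_{11}$ is the efficient information of the oracle model. Define
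\[
d_n=\tfrac12\min_{j\le s}|\beta_{0j}|,\qquad b_n=p'_{\theta_n}(d_n),\qquad
r_n=\Big(1+\frac{s}{\sqrt n}\Big)\sqrt{\frac{\log\bar p}{n}} .
\]

We describe the inspection process through a typical inspection time $U$ and its neighbors $U^-$ and $U^+$. Their joint law $Q$ with $Z$ is defined by
\[
E_Q\,\psi(Z,U,U^-,U^+)=\frac1{EK}\,E\sum_{k=1}^K\psi(Z,V_k,V_{k-1},V_{k+1}).
\]
Write $E_t$ for $E_Q(\cdot\mid U=t)$. Statements about $E_t$ are required only for $t$ in a set of probability one. In the following conditions, $C_*$ and $\alpha\ge1$ do not depend on $n$.

\begin{condition}\label{c1}
The penalty $p_\theta$ is nondecreasing, concave and continuously differentiable on $[0,\infty)$, with $p_\theta(0)=0$ and $p_\theta'(0)=\theta$.
\end{condition}

\begin{condition}\label{c2}
We have $C_*^{-1}\le\Lambda_0(\zeta)\le\Lambda_0(\tau)\le C_*$. Almost surely, $\|Z\|_\infty\le C_*$, $|\beta_0^\top Z|\le C_*$, $K\ge1$, and $\Lambda_0(V_{k+1})-\Lambda_0(V_k)\ge C_*^{-1}$ for $1\le k<K$.
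\end{condition}

\begin{condition}\label{c3}
For all unit vectors $w\in\R^s$, $E_t\exp\{(w^\top Z_1)^2/C_*\}\le2$ and $E_Q\var(w^\top Z_1\mid U)\ge C_*^{-1}$.
\end{condition}

\begin{condition}\label{c4}
If $|\psi(z,v)|\le\Psi(z)$ and $E\Psi^2(Z)\le1$, then, for either sign,
\[
|E_t\psi(Z,U^\pm)-E_{t'}\psi(Z,U^\pm)|\le C_*|\Lambda_0(t)-\Lambda_0(t')|.
\]
\end{condition}

\begin{condition}\label{c5}
For all unit vectors $w\in\R^p$ with $\|w\|_1\le(n/\log\bar p)^{1/2}$, $E(w^\top Z)^4\le C_*$ and $E_Q\var(w^\top Z\mid U)\ge C_*^{-1}$.
\end{condition}

\begin{condition}\label{c6}
We have $p'_\theta(t)\ge\theta/2$ for $t\le\theta/2$, and $p'_\theta(t)=0$ for $t\ge\alpha\theta$.
\end{condition}

Condition \ref{c1} describes the folded concave penalties. When the oracle model does not change with $n$, Conditions \ref{c2} and \ref{c3} follow from those of Pak et al.\ (2024). Indeed, the bounds on $\beta_0^\top Z$ and on the exponential moment are then automatic, and the variance bound is equivalent to a lower bound on the eigenvalues of $\I_{11}$ (Lemma \ref{lfd}). Conditions \ref{c5} and \ref{c6} are not used in Theorems \ref{t1} and \ref{t2}. The former is a population restricted eigenvalue condition, and the latter holds for SCAD and MCP.

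Condition \ref{c4} is a quantitative counterpart of the usual smoothness assumption on the inspection times. Suppose that, uniformly in $(Z,K)$, the conditional density of $(V_k,V_{k+1})$ is bounded and Lipschitz on a fixed triangle $\{\zeta\le t,\ t+\eta_0\le t'\le\tau\}$ and vanishes elsewhere, and that the density of $V_1$ is bounded and Lipschitz on $[\zeta,\tau]$ when $K=1$. Then $E_t\psi(Z,U^\pm)$ is a Lipschitz function of $t$ divided by the density of $U$, which is also Lipschitz. So Condition \ref{c4} holds if that density and $\Lambda_0'$ are bounded away from zero. This asks for one derivative where Pak et al.\ (2024) ask for two, but it asks for uniform constants. The condition also holds for visits on a fixed finite grid with probabilities bounded below and separated values of $\Lambda_0$. It holds as well for current status data whose inspection time is independent of $Z$, whatever its law.

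\subsection{Properties of the nonconcave penalized likelihood methods}

Below, $C_0$ is a sufficiently large constant that depends only on $C_*$ and $\alpha$.

\begin{theorem}\label{t1}
Assume Conditions \ref{c1}--\ref{c4}, $r_n+\sqrt s\,b_n\to0$ and
\[
\min(\theta_n,d_n)\ge C_0(r_n+\sqrt s\,b_n).
\]
With probability tending to one, $\mathcal C$ has a local maximizer $\hat\beta$ such that $\hat\beta_2=0$, $\operatorname{sgn}(\hat\beta)=\operatorname{sgn}(\beta_0)$ and $\|\hat\beta-\beta_0\|_\infty\le C_0(r_n+\sqrt s\,b_n)$. Moreover,
\begin{equation}\label{l2}
\|\hat\beta-\beta_0\|_2=O_P\{\sqrt s\,(n^{-1/2}+b_n)\}.
\end{equation}
If $b_n=0$, every oracle NPMLE can serve as $\hat\beta$.
\end{theorem}

\begin{theorem}\label{t2}
Assume in addition that $s^2\log n=o(n)$ and $\sqrt{ns}\,b_n\to0$. Then, for any deterministic unit vectors $v_n\in\R^s$,
\[
\sqrt n\,v_n^\top\I_{11}^{1/2}(\hat\beta_1-\beta_{01})\stackrel{d}{\longrightarrow}N(0,1).
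\]
\end{theorem}

\begin{theorem}\label{t3}
Assume Conditions \ref{c1}--\ref{c6}, $r_n\to0$ and $C_0r_n\le\theta_n\le d_n/C_0$. With probability tending to one, oracle NPMLEs exist and the following hold.
\begin{enumerate}
\item[(a)] The global maximizers of $\mathcal C$ over $\R^p$ are exactly the oracle NPMLEs.
\item[(b)] Every problem in \eqref{lla} has a solution. Whichever solutions are chosen, $\beta^{(k)}$ is an oracle NPMLE for all $k\ge C_0+\log_2s$, and $\|\beta^{(1)}-\beta_0\|_2\le C_0\sqrt s\,\theta_n$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t4}
Assume Conditions \ref{c2}--\ref{c5}, $r_n\to0$ and $C_0nr_n^2\le a_n\le nd_n^2/C_0$. With probability tending to one, the minimizers of the GIC over all $(\beta,H)$ are exactly the oracle NPMLEs, paired with their maximizing $H$. In particular, if the global maximizer of $\mathcal C$, or the output of \eqref{lla}, is computed on any grid containing one value of $\theta_n$ to which Theorem \ref{t3} applies, then the GIC selects the true model with probability tending to one.
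\end{theorem}

For fixed $s$ and $\beta_{01}$, the requirements $\theta_n\gg n^{\max\{-1/3,(\delta-1)/2\}}$ and $b_n=O(n^{-1/3})$ of Pak et al.\ (2024) imply the rate requirements of Theorem \ref{t1}, and \eqref{l2} reduces to their rate. For SCAD and MCP, $b_n=0$ as soon as $d_n\ge\alpha\theta_n$. Conditions \ref{c2} and \ref{c3} force $sd_n^2=O(1)$, so the theorems cover sparsity up to a small multiple of
\[
\min\{n/\log\bar p,\ (n^2/\log\bar p)^{1/3}\}.
\]
The design in the proof of Proposition \ref{p1} shows that the conditions can be met throughout this range. When $s=O(\sqrt n)$ and $p\ge n$, Theorem \ref{t4} applies to $a_n=\log(\log n)\log p$, provided that $nd_n^2\ge C_0a_n$.

The last assertion of Theorem \ref{t3}(b) also bears on the adaptive lasso. For fixed $s$ and $\beta_{01}$, it shows that the lasso is zero-consistent with rate $(n/\log\bar p)^{1/2}$. It therefore supplies the initial estimator assumed in Theorem 4 of Pak et al.\ (2024) whenever $\delta<1/2$.

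\subsection{Sharpness of the conditions}

The first proposition shows that the signal strength in Theorems \ref{t1} and \ref{t3} has the optimal order when $s=O(\sqrt n)$ and $p\ge n$.

\begin{proposition}\label{p1}
There is a universal $c>0$ with the following property. Suppose that $p-s\to\infty$, $sd_n^2\le1$ and $d_n^2\le c\log(p-s+1)/n$. There is a family of models satisfying Conditions \ref{c2}--\ref{c5} with a universal $C_*$, each with $s$ nonzero coefficients equal to $2d_n$, such that for large $n$ every estimator of the support errs with probability at least $1/2$ in one of them.
\end{proposition}

The second proposition settles the role of $n^{-1/3}$.

\begin{proposition}\label{p2}
(a) Without Condition \ref{c4}, Theorems \ref{t1}, \ref{t3} and \ref{t4}, apart from \eqref{l2}, remain true when $r_n$ is replaced by
\[
r_n^\circ=\sqrt{\log\bar p/n}+\sqrt{s/n}+n^{-1/3}.
\]
(b) For every $\epsilon>0$ there are $c_\epsilon>0$ and a sequence of current status models with $p=2$ and $\beta_0=(1,0)^\top$, satisfying Conditions \ref{c2}, \ref{c3} and \ref{c5}, such that the following holds with probability at least $1-\epsilon$ for large $n$. For every penalty satisfying Conditions \ref{c1} and \ref{c6} and every $\theta_n\le c_\epsilon n^{-1/3}$, $\mathcal C$ has no local maximizer with $\hat\beta_2=0$ and $|\hat\beta_1|>\alpha\theta_n$.
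\end{proposition}

In part (b) the baseline hazard and the conditional densities of the inspection time depend on $n$. They are infinitely differentiable, and uniformly bounded above and below, on $[\zeta,\tau]$. Thus smoothness without uniform constants is not enough to pass $n^{-1/3}$.

\section{Discussion}

Under Condition \ref{c4}, the cube-root rate of the baseline estimator does not affect the order of the signal strength needed for selection. The oracle estimator is then the global solution, can be computed by concave programs, and is picked out by the GIC.

Several questions remain. We do not know whether the factor $s/\sqrt n$ in $r_n$ is needed when $s\gg\sqrt n$, or whether the logarithm in Theorem \ref{t2} can be removed. The bound on $\beta_0^\top Z$ is a real restriction when $s$ diverges, and it would be useful to replace it by a moment condition. Finally, Theorem \ref{t3}(b) concerns the iteration \eqref{lla}. It does not cover coordinate-wise EM updates applied directly to \eqref{obj}.

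\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\bigskip
\begin{center}{\large\bf Supplementary Material}\end{center}

\section{Proofs of the Theoretical Results}

Conditions \ref{c2} and \ref{c3} are in force throughout. The positive constants $c$ and $C$ may change from line to line and depend only on $C_*$ and $\alpha$, never on $C_0$. We drop the index $n$ from $\theta_n,d_n,b_n$, take $n$ large, and put
\[
\eps^2=n^{-2/3}+s/n+sb^2 .
\]
The hypotheses of each theorem give $\eps\to0$ and $\log\bar p=o(n)$. Condition \ref{c2} gives $K\le C$. Since $C_*^{-1}\|\beta_0\|_2^2\le E_Q(\beta_0^\top Z)^2\le C_*^2$, we also have
\begin{equation}\label{sd}
2\sqrt s\,d\le\|\beta_0\|_2\le C.
\end{equation}

Call an endpoint $Y\in\{L,R\}$ \emph{active} if $0<Y<\infty$. Each subject has one or two active endpoints. We regard $\ell$ as a function of the active coordinates of $u=(u_L,u_R)$, an inactive coordinate being fixed at $u_L=-\infty$ or $u_R=\infty$, and we put $\ell=-\infty$ if $u_L\ge u_R$. A function $z$ of time, which may also depend on $Z$, is identified with the vector of its values at the active endpoints. The Euclidean norm of this vector is $|z|$. For a function $g$ of time alone, $\|g\|^2=E_Qg^2(U)$.

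Write
\[
u=H+\beta^\top Z,\quad u^0=H_0+\beta_0^\top Z,\quad \Phi=\ell(u)-\ell(u^0),\quad \xi=\nabla\ell(u^0),\quad\Gamma=-\nabla^2\ell(u^0).
\]
Given $(Z,K,V_1,\dots,V_K)$ the observation is multinomial. The score and information identities therefore give
\begin{equation}\label{bartlett}
P\xi^\top z=0,\qquad \langle z,v\rangle:=P(\xi^\top z)(\xi^\top v)=Pz^\top\Gamma v .
\end{equation}
For $w\in\R^p$ put $W=w^\top Z$, and let $h_w$ be the projection of $W$ on the functions of time in this inner product; it exists by Lemma \ref{lfd}(a). The efficient score $\tilde l$ and the efficient information are defined by
\begin{equation}\label{info}
w^\top\tilde l=\xi^\top(W-h_w),\qquad \I=P\tilde l\,\tilde l^\top .
\end{equation}

A vector $w$ is \emph{admissible} if $\|w_1\|_2+\|w_2\|_1\le C$. Then $|W|\le C\sqrt s$, and $W$ is sub-Gaussian with bounded norm under $P$ and under each $E_t$. A function $\phi$ on $[-\infty,\infty]$ is \emph{admissible} if it is $C$-Lipschitz and vanishes outside $[-C,C]$. Finally, $\mathcal G$ is the class of functions on $[\zeta,\tau]$ whose supremum norm and total variation are at most $C$; they are set to zero at $0$ and $\infty$. The lemmas hold for any fixed values of the constants in these definitions.

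\subsection{Preliminary lemmas}

Let $f=F'$, so that $f'(u)=(1-e^u)f(u)$ and $f(\pm\infty)=0$. Let $\gamma(u)$ be the mean of a standard exponential variable conditioned to lie in $(e^{u_L},e^{u_R}]$. Then
\begin{equation}\label{gamma}
\frac{f(u_R)-f(u_L)}{F(u_R)-F(u_L)}=1-\gamma(u),\qquad \gamma(u)\le1+e^{u_L},
\end{equation}
where the inequality follows from the lack of memory of the exponential law.

\begin{lemma}\label{concave}
(a) The function $\ell$ is concave, and $\ell(u^0)\ge-C$. There is a constant $c_0\in(0,1)$ such that, within distance $3c_0$ of $u^0$, the first three derivatives of $\ell$ are bounded by $C$ and the eigenvalues of $-\nabla^2\ell$ are at least $c$. Consequently, for all $z$,
\begin{equation}\label{breg}
\ell(u^0+z)-\ell(u^0)\le\xi^\top z-c\min(|z|^2,|z|).
\end{equation}
(b) For every $\beta$, the maximum defining $l_{pn}(\beta)$ is attained. The function $l_{pn}$ is concave and continuously differentiable, and $n\dot l_{pn}(\beta)$ is the gradient in $\beta$ of $l_n(\beta,H)$ at any maximizing $H$.
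\end{lemma}

\begin{proof}
(a) Put $\pi=F(u_R)-F(u_L)$. The off-diagonal entry of $-\nabla^2\ell$ is $-f(u_L)f(u_R)/\pi^2$. By \eqref{gamma}, its row sums are the partial derivatives of $\gamma$. Hence
\[
-z^\top\nabla^2\ell\,z=\frac{f(u_L)(\gamma-e^{u_L})}{\pi}z_L^2+\frac{f(u_R)(e^{u_R}-\gamma)}{\pi}z_R^2+\frac{f(u_L)f(u_R)}{\pi^2}(z_R-z_L)^2,
\]
where terms involving an inactive endpoint are omitted. This form is positive definite. By Condition \ref{c2}, the active coordinates of $u^0$ are bounded and $u^0_R-u^0_L\ge\eta:=\log(1+C_*^{-2})$. Compactness gives the uniform bounds. Taylor's formula gives \eqref{breg} for $|z|\le c_0$, and concavity along rays extends it to all $z$.

(b) The likelihood is a continuous function of finitely many ordered values in $[-\infty,\infty]$, and it is positive at $H_0$. So the maximum exists and $l_{pn}$ is finite. Truncating $H$ at $\pm N$ and letting $N\to\infty$ shows that the supremum over real-valued $H$ is the same. Hence $l_{pn}$ is concave, by (a).

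Let $G$ be a supergradient at $\beta$, and let $H$ be a maximizer. The smooth function $\beta'\mapsto l_n(\beta',H)/n$ lies below $l_{pn}(\beta)+G^\top(\beta'-\beta)$ and touches it at $\beta$. Its gradient at $\beta$ is therefore $G$. A finite concave function with unique supergradients is continuously differentiable (Rockafellar, 1970, Theorems 25.1 and 25.5).
\end{proof}

By the same truncation, concavity inequalities between two parameter values remain valid when one of the two functions $H$ takes infinite values.

For a constant $B\ge2$, fixed in the next lemma, we attach to $(\beta,H)$ the quantities
\[
\Delta=\beta-\beta_0,\qquad x=\Delta^\top Z,\qquad g=\clip_B(H-H_0),\qquad z=x+g .
\]
The function $H_0+g$ is the median of $H_0-B$, $H$ and $H_0+B$, so it is nondecreasing. Thus $g\in\mathcal G$. Call a subject \emph{good} if $|x|+|g|\le c_0$, and \emph{bad} otherwise. For a good subject, $u=u^0+z$.

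\begin{lemma}\label{pointwise}
There is a constant $B$ such that, for every $(\beta,H)$ and every subject,
\begin{align}
\Phi&\le\xi^\top z-c|z|^2+Cx^2I(|x|>1),\label{pw1}\\
e^{u_L}I(\mathrm{bad})&\le\xi^\top z-\Phi+C(x^2+|g|^2).\label{pw2}
\end{align}
\end{lemma}

\begin{proof}
If $|x|>1$, then \eqref{pw1} holds because $\Phi\le C$ and $|z|\le C|x|$. Let $|x|\le1$ and put $\bar u=u^0+z$. We claim that
\begin{equation}\label{clipcost}
\ell(u)\le\ell(\bar u)+C',
\end{equation}
with $C'$ independent of $B$, provided that $B-1$ bounds the active coordinates of $u^0$ in absolute value.

This is clear if $\bar u_L\le u_L$ and $u_R\le\bar u_R$. Otherwise $g(L)=-B$ or $g(R)=B$, so $\bar u_R-\bar u_L\ge\eta$. Put $\Pi(u)=\exp(-e^{u_L})\min(1,e^{u_R})$. The formula
\[
e^{\ell(u)}=\exp(-e^{u_L})\big[1-\exp\{-(e^{u_R}-e^{u_L})\}\big]
\]
gives $e^{\ell(u)}\le\Pi(u)$ and $e^{\ell(\bar u)}\ge c\,\Pi(\bar u)$, with $c$ depending only on $\eta$. If $u_L<\bar u_L$ then $\bar u_L\le0$, and if $u_R>\bar u_R$ then $\bar u_R\ge0$. Thus $\Pi(u)\le e\,\Pi(\bar u)$, which proves \eqref{clipcost}.

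If no active coordinate is clipped, then $u=\bar u$ and \eqref{breg} applies directly. If one is clipped, then $|z|\ge B-1$. For large $B$, the constant $C'$ is then absorbed by half of the negative term in \eqref{breg}. Since $|z|\le\sqrt2(B+1)$, \eqref{pw1} follows in both cases.

For a good subject, \eqref{pw2} follows from \eqref{breg}. For a bad subject, $e^{u_L}\le-\ell(u)\le C-\Phi$, and $C+|\xi^\top z|\le C(x^2+|g|^2)$ after enlarging the constant on the right.
\end{proof}

\begin{lemma}\label{lfd}
(a) Both $\langle z,z\rangle$ and $P|z|^2$ lie between $cE_Qz^2(Z,U)$ and $CE_Qz^2(Z,U)$. Hence $w^\top\I w$ is comparable to $E_Q\var(W\mid U)$. The eigenvalues of $\I_{11}$ lie in $[c,C]$, and the vector $\I_{1j}$ of the first $s$ entries of the $j$th column of $\I$ satisfies $\|\I_{1j}\|_2\le C$ for $j>s$.

(b) Under Condition \ref{c4}, for every admissible $w$ there is an admissible $\phi$ with $h_w=\phi\circ H_0$ almost everywhere.
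\end{lemma}

\begin{proof}
(a) Let $\pi_k\ge c$ and $\gamma_k$ be the values of $e^{\ell(u^0)}$ and $\gamma(u^0)$ for the interval $(V_{k-1},V_k]$. Let $u_k^0=H_0(V_k)+\beta_0^\top Z$, $f_k=f(u^0_k)$ and $z_k=z(V_k)$, so that $f_0=f_{K+1}=0$. Expanding the squares and using \eqref{gamma},
\begin{equation}\label{dirichlet}
\langle z,z\rangle=E\sum_{k=1}^{K+1}\frac{(f_kz_k-f_{k-1}z_{k-1})^2}{\pi_k}
=E\Big\{\sum_{k=1}^K\mu_kz_k^2+\sum_{k=2}^K\lambda_k(z_k-z_{k-1})^2\Big\},
\end{equation}
where $\mu_k=f_k(\gamma_{k+1}-\gamma_k)$ and $\lambda_k=f_kf_{k-1}/\pi_k$. By Condition \ref{c2}, $\gamma_k\le e^{u_k^0}\le\gamma_{k+1}-c$. Therefore $c\le\mu_k\le C$ and $0\le\lambda_k\le C$. Also $P|z|^2=E\sum_{k\le K}(\pi_k+\pi_{k+1})z_k^2$. This proves the comparisons. The remaining claims follow from Conditions \ref{c2} and \ref{c3} and the Cauchy--Schwarz inequality.

(b) Let $\mu,\lambda^-,\lambda^+$ stand for $\mu_k,\lambda_k,\lambda_{k+1}$ when $U=V_k$. By \eqref{dirichlet}, $\langle W-h,g\rangle=0$ for all functions $g$ of time if and only if
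\begin{equation}\label{fixed}
h(t)=\frac{E_t\{\mu W+\lambda^-h(U^-)+\lambda^+h(U^+)\}}{E_t(\mu+\lambda^-+\lambda^+)}\quad\text{for almost every }t .
\end{equation}
The weight $\lambda^\pm$ vanishes when $U^\pm\in\{0,\infty\}$. Elsewhere, the law of $U^\pm$ is absolutely continuous with respect to that of $U$. Since $\mu\ge c$ and $\lambda^\pm\le C$, the right side of \eqref{fixed} is a contraction in the essential supremum norm, with factor at most $1-c$. Its fixed point is $h_w$, and $E_t|W|\le C$ gives $|h_w|\le C$.

Split $\mu_k=f_k(\gamma_{k+1}-e^{u_k^0})+f_k(e^{u_k^0}-\gamma_k)$. The numerator and the denominator of \eqref{fixed} are then each a sum of two terms of the form $E_t\psi\{H_0(t),Z,U^\pm\}$. The first argument of $\psi$ ranges over the points $y$ of $[H_0(\zeta),H_0(\tau)]$ with $\pm\{H_0(U^\pm)-y\}\ge\eta$. On this interval, $\psi$ and its Lipschitz constant in $y$ are bounded by $C(1+|W|)$. Extend $\psi$ to all $y$ by projecting onto the interval, and by zero if the interval is empty.

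To pass from $t$ to $t'$, first change the argument $H_0(t)$ and then change $E_t$. The first change costs at most $C|H_0(t)-H_0(t')|$, and so does the second, by Condition \ref{c4}. The denominator is at least $c$. Hence $h_w$ is a bounded Lipschitz function of $H_0$. Extend this function to $\R$ with the same Lipschitz constant, and multiply it by a Lipschitz cutoff equal to one on $[H_0(\zeta),H_0(\tau)]$.
\end{proof}

We use two published facts. First, for any probability measure, a uniformly bounded class of monotone functions has $L_2$ bracketing entropy at most $C/\epsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). The same then holds for $\mathcal G$.

Second, suppose that $P|\psi|^k\le k!\,\sigma^2A^{k-2}/2$ for all $k\ge2$ and all $\psi\in\mathcal F$. Suppose also that, for each $\epsilon>0$, $\mathcal F$ is covered by $e^{N(\epsilon)}$ brackets whose widths obey the same bounds with $\epsilon$ in place of $\sigma$. Then, with probability at least $1-2e^{-\nu}$,
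\begin{equation}\label{massart}
\sup_{\psi\in\mathcal F}|(\Pn-P)\psi|\le C\Big\{\frac1{\sqrt n}\int_0^\sigma\!\sqrt{N(\epsilon)}\,d\epsilon+\frac{(A+\sigma)N(\sigma)}n+\sigma\sqrt{\frac\nu n}+\frac{A\nu}n\Big\}
\end{equation}
(Massart, 2007, Theorem 6.8). This is stated for countable classes. That suffices here, because monotone functions are pointwise limits of monotone step functions with rational knots and values.

\begin{lemma}\label{ep}
Let $w$ be admissible, and let $\omega$ be a fixed function of the observation with $|\omega|\le C(1+|W|)$. Let $1\le\nu\le n$ and $\eps_\nu^2=\eps^2+\nu/n$. With probability at least $1-Ce^{-\nu}$, for $Y\in\{L,R\}$ and all $g\in\mathcal G$,
\[
\|(\Pn-P)\omega Z_1\|_2\le C\eps_\nu,\qquad |(\Pn-P)\omega g(Y)|\le C\eps_\nu(\|g\|+\eps_\nu).
\]
\end{lemma}

\begin{proof}
For a unit vector $a$, the variable $\omega a^\top Z_1$ is subexponential with bounded norm. Bernstein's inequality on a $1/2$-net of the unit sphere, with at most $5^s$ points, gives the first bound.

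For any $g$ bounded by a constant,
\[
P|\omega g(Y)|^k\le C^kE_Q\{(1+|W|)^k|g(U)|^k\}\le k!\,C^k\|g\|^2 .
\]
A bounded bracket $[g_1,g_2]$ for $g$ gives a bracket of width $|\omega|(g_2-g_1)(Y)$ for $\omega g(Y)$. So \eqref{massart} applies to $\{\omega g(Y):g\in\mathcal G,\ \|g\|\le\eps_\nu\}$, with $\sigma=C\eps_\nu$, $A=C$ and $N(\epsilon)\le C/\epsilon$. Since $\eps_\nu^3\ge1/n$, its right side is at most $C\eps_\nu^2$. If $\|g\|>\eps_\nu$, apply this bound to $\eps_\nu g/\|g\|\in\mathcal G$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

Let $\hat{\mathcal B}$ be the set of maximizers, subject to $\beta_2=0$, of
\begin{equation}\label{modified}
l_{pn}(\beta)-\sum_{j\le s}p_\theta(|\beta_j|\vee d).
\end{equation}
Each penalty term here is $b$-Lipschitz, and Lemmas \ref{rate}--\ref{sup} use no other property of the penalty. When $b=0$, $\hat{\mathcal B}$ is the set of oracle NPMLEs. For $\hat\beta\in\hat{\mathcal B}$, let $\hat H$ be any maximizer of $l_n(\hat\beta,\cdot)$, and mark the attached quantities with hats. Optimality gives
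\begin{equation}\label{kkt}
\|\dot l_{pn1}(\hat\beta)\|_\infty\le b,
\end{equation}
where $\dot l_{pn1}$ consists of the first $s$ components of $\dot l_{pn}$.

\begin{lemma}\label{rate}
On an event $\Omega_n$ of probability tending to one, $\hat{\mathcal B}$ is nonempty, and every such pair $(\hat\beta,\hat H)$ satisfies
\[
\|\hat\Delta\|_2+\|\hat g\|\le C\eps,\qquad \Pn\{\hat x^2+|\hat g|^2+(1+e^{\hat u_L})I(\mathrm{bad})\}\le C\eps^2 .
\]
\end{lemma}

\begin{proof}
Consider pairs $(\beta,H)$ with $\beta_2=0$ and $\|\Delta\|_2\le1$, and put $D=\|\Delta\|_2+\|g\|$. By Condition \ref{c3}, $E_Qz^2\ge c\|\Delta\|_2^2$ and $\|g\|\le(E_Qz^2)^{1/2}+C\|\Delta\|_2$. Lemma \ref{lfd}(a) then gives $P|z|^2\ge cD^2$.

Apply Lemma \ref{ep} with $\nu=3s+n^{1/3}$. Take $\omega=1$, $\omega$ equal to a coordinate of $\xi$ (zero if inactive), and $\omega=a^\top Z_1I(Y\text{ active})$ for $a$ in a $1/2$-net of the unit sphere. Note that $g^2$ has bounded variation and $\|g^2\|\le C\|g\|$. Expanding $|z|^2$, we find that, with probability tending to one and uniformly over these pairs,
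\begin{equation}\label{three}
\begin{gathered}
|\Pn\xi^\top z|\le C\eps(D+\eps),\qquad \Pn|z|^2\ge cD^2-C\eps^2,\\
\Pn x^2\le C\|\Delta\|_2^2,\qquad \Pn|g|^2\le C(D^2+\eps^2).
\end{gathered}
\end{equation}

Next, fix $A\ge1$ and put $N_A(a)=\{\Pn(|a^\top Z_1|-A)_+^2\}^{1/2}$. By \eqref{three}, $N_A$ is $C$-Lipschitz in $a$. For unit $a$, $P(|a^\top Z_1|-A)_+^2\le C/A^2$. Since $s=o(n)$, Bernstein's inequality on a $1/A$-net gives $\sup_{\|a\|_2=1}N_A(a)\le C/A$ with probability tending to one. If $0<\|\Delta\|_2\le1/(2A)$, then
\[
\Pn x^2I(|x|>1)\le4\|\Delta\|_2^2N_A^2(\Delta_1/\|\Delta\|_2)\le C\|\Delta\|_2^2/A^2 .
\]
Choose the constant $A$ large. Then \eqref{pw1} and \eqref{three} give
\begin{equation}\label{upper}
\Pn\Phi\le C\eps^2-cD^2\qquad\text{whenever }\|\Delta\|_2\le1/(2A).
\end{equation}

Suppose now that \eqref{modified} is at least as large at $\beta$ as at $\beta_0$, and let $H$ maximize $l_n(\beta,\cdot)$. Then $\Pn\Phi\ge-\sqrt s\,b\|\Delta\|_2\ge-\eps\|\Delta\|_2$. By concavity, the inequality $\Pn\Phi\ge-\eps\|\Delta\|_2$ holds at every point of the segment from $(\beta_0,H_0)$ to $(\beta,H)$. At any such point with $\|\Delta\|_2\le1/(2A)$, \eqref{upper} gives $D\le C\eps$. As $\eps\to0$, the segment cannot reach $\|\Delta\|_2=1/(2A)$. Therefore $D\le C\eps$ at $(\beta,H)$ itself.

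Thus the superlevel set of \eqref{modified} is compact, $\hat{\mathcal B}$ is nonempty, and the first bound holds. The second bound follows from \eqref{three}, \eqref{pw2}, $\Pn\hat\Phi\ge-C\eps^2$ and $I(\mathrm{bad})\le C(\hat x^2+|\hat g|^2)$.
\end{proof}

\begin{lemma}\label{expansion}
Let $w$ and $\phi$ be admissible and nonrandom. Put $v=W-\phi\circ H_0$ and $M_w=1+\max_i|w^\top Z_i|$, and let $1\le\nu\le n$. On $\Omega_n$, outside an event of probability at most $Ce^{-\nu}$, we have $|\Pn\xi^\top v|\le C\sqrt{\nu/n}$ and, for all $\hat\beta\in\hat{\mathcal B}$,
\begin{equation}\label{exp1}
|w^\top\dot l_{pn}(\hat\beta)-\Pn\xi^\top v+\langle\hat z,v\rangle|\le C(M_w\eps^2+\nu/n).
\end{equation}
\end{lemma}

\begin{proof}
The first bound holds because $\xi^\top v$ is centered and sub-Gaussian.

For small $|t|$, the function $\hat H+t\phi(\hat H)$ is nondecreasing. The derivative of $l_n$ along this path therefore vanishes at $t=0$. With Lemma \ref{concave}(b), this gives $w^\top\dot l_{pn}(\hat\beta)=\Pn\psi$, where
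\[
\psi=\frac{f(\hat u_R)[W-\phi\{\hat H(R)\}]-f(\hat u_L)[W-\phi\{\hat H(L)\}]}{F(\hat u_R)-F(\hat u_L)} .
\]
The numerator is the increment over $(\hat u_L,\hat u_R)$ of $y\mapsto f(y)\{W-\phi(y-\hat\beta^\top Z)\}$. The derivative of this function is at most $C(1+|W|)(1+e^y)f(y)$ in absolute value. By \eqref{gamma},
\begin{equation}\label{psibound}
|\psi|\le C(1+|W|)(1+e^{\hat u_L}),
\end{equation}
however small the denominator is.

Put $k=\phi\circ\hat H-\phi\circ H_0$. Then $k\in\mathcal G$, because $\phi$ has bounded variation and $\hat H,H_0$ are monotone. Also $|k|\le C|\hat g|$ pointwise. We claim that, for every subject,
\begin{equation}\label{taylor}
|\psi-\xi^\top v+\hat z^\top\Gamma v+\xi^\top k|\le C(1+|W|)\{\hat x^2+|\hat g|^2+e^{\hat u_L}I(\mathrm{bad})\}.
\end{equation}
For a good subject, $\psi=\nabla\ell(u^0+\hat z)^\top(v-k)$, and \eqref{taylor} is Taylor's formula. For a bad subject, it follows from \eqref{psibound} and $1+|\hat x|\le C(\hat x^2+|\hat g|^2)$.

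By Lemma \ref{rate}, the empirical mean of the right side of \eqref{taylor} is at most $CM_w\eps^2$. By \eqref{bartlett}, $P\xi^\top k=0$ and $P\hat z^\top\Gamma v=\langle\hat z,v\rangle$. Finally, apply Lemma \ref{ep} with $\omega$ equal to each coordinate of $\xi$ and of $\Gamma v$. This gives
\[
|(\Pn-P)(\hat z^\top\Gamma v+\xi^\top k)|\le C\eps_\nu(\|\hat\Delta\|_2+\|\hat g\|+\eps_\nu)\le C\eps_\nu^2 .\qedhere
\]
\end{proof}

Under Condition \ref{c4} we may take the function $\phi$ of Lemma \ref{lfd}(b). Then $v=W-h_w$ is orthogonal to all functions of time, so $\langle\hat z,v\rangle=w^\top\I\hat\Delta$, and \eqref{exp1} becomes
\begin{equation}\label{exp2}
|w^\top\{\dot l_{pn}(\hat\beta)-\Pn\tilde l+\I\hat\Delta\}|\le C(M_w\eps^2+\nu/n).
\end{equation}
The error of the baseline estimator now enters only through its square.

\begin{lemma}\label{sup}
Let $\sqrt s\,b\le d$. Under Condition \ref{c4}, with probability tending to one, all $\hat\beta\in\hat{\mathcal B}$ satisfy
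\[
\|\hat\beta-\beta_0\|_\infty+\|\dot l_{pn}(\hat\beta)\|_\infty\le C(r_n+\sqrt s\,b).
\]
Without Condition \ref{c4}, the same holds with $r_n^\circ$ in place of $r_n$.
\end{lemma}

\begin{proof}
Take $\nu=3\log\bar p$, so that Lemma \ref{expansion} holds for $p$ directions at once with probability tending to one. Let $e_j$ be the $j$th coordinate vector of the appropriate dimension, and define
\[
w^{j}=(\I_{11}^{-1}e_j,0)\quad(j\le s),\qquad w^{j}=e_j-(\I_{11}^{-1}\I_{1j},0)\quad(j>s).
\]
These vectors are admissible by Lemma \ref{lfd}(a). The quantity $(w^j)^\top\I\hat\Delta$ equals $\hat\Delta_j$ for $j\le s$, and zero for $j>s$. By \eqref{kkt}, the first block of $w^j$ contributes at most $C\sqrt s\,b$ to $(w^j)^\top\dot l_{pn}(\hat\beta)$.

With probability tending to one, $\max_jM_{w^j}\le C\min(\sqrt s,\sqrt{\log\bar p})$. By \eqref{sd}, $sb\le\sqrt s\,d\le C$. Hence
\[
M_{w^j}\eps^2\le C\sqrt{\log\bar p}\,(n^{-2/3}+s/n)+C(sb)\sqrt s\,b\le C(r_n+\sqrt s\,b).
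\]
The first assertion now follows from \eqref{exp2}, the bound $|\Pn(w^j)^\top\tilde l|\le C\sqrt{\nu/n}$, and \eqref{kkt}.

For the second assertion, use \eqref{exp1} with $w=e_j$ and $\phi=0$. Then $M_w\le C$ and $|\langle\hat z,v\rangle|\le C\eps$. Also $\|\hat\Delta\|_\infty\le C\eps$ by Lemma \ref{rate}.
\end{proof}

We now prove the theorem. Take any $\hat\beta\in\hat{\mathcal B}$. For large $C_0$, Lemma \ref{sup} gives $\|\hat\Delta\|_\infty\le d/2$ and $\|\dot l_{pn}(\hat\beta)\|_\infty\le\theta/2$. This proves the statements on signs and on the maximum norm.

Both $\dot l_{pn}$ and $p_\theta'$ are continuous, and $p_\theta'(0)=\theta$. So $\mathcal C(\beta_1,\beta_2)\le\mathcal C(\beta_1,0)$ in a neighborhood of $\hat\beta$. Since $|\hat\beta_j|>d$ for $j\le s$, the function $\mathcal C(\beta_1,0)$ agrees with \eqref{modified} near $\hat\beta$, and is therefore at most $\mathcal C(\hat\beta)$. Thus $\hat\beta$ is a local maximizer.

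If $s/n+sb^2\ge n^{-2/3}$, then \eqref{l2} follows from Lemma \ref{rate}. Otherwise $\eps^2\le2n^{-2/3}$. Apply \eqref{exp2} to $w^1,\dots,w^s$ with $\nu=3\log n$. With probability tending to one, $\max_{j\le s}M_{w^j}\le C\sqrt{\log n}$, and hence
\[
\big\|\hat\Delta_1-\I_{11}^{-1}\{\Pn\tilde l_1-\dot l_{pn1}(\hat\beta)\}\big\|_2\le C\sqrt{s\log n}\;n^{-2/3}=o(\sqrt{s/n}).
\]
Since $E\|\Pn\tilde l_1\|_2^2\le Cs/n$, \eqref{l2} follows from \eqref{kkt}. \qed

\subsection{Proof of Theorem \ref{t2}}

Apply \eqref{exp2} with $w=(\I_{11}^{-1/2}v_n,0)$ and $\nu=\log n$. Here $M_w=O_P(\sqrt{\log n})$. With \eqref{kkt}, we obtain
\[
\sqrt n\,v_n^\top\I_{11}^{1/2}\hat\Delta_1=\sqrt n\,\Pn w^\top\tilde l+O_P\Big(\sqrt{ns}\,b+\sqrt{n\log n}\,\eps^2+\frac{\log n}{\sqrt n}\Big).
\]
The remainder is $o_P(1)$ by assumption. The variable $w^\top\tilde l$ has mean zero, variance one and bounded third absolute moment. Lyapunov's theorem completes the proof. \qed

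\subsection{Proof of Theorem \ref{t3}}

Now $b=0$. Fix an oracle NPMLE $\hat\beta$, and put
\[
G=\dot l_{pn}(\hat\beta),\qquad \mathcal D(\delta)=l_{pn}(\hat\beta)+G^\top\delta-l_{pn}(\hat\beta+\delta)\quad(\delta\in\R^p).
\]
The function $\mathcal D$ is convex and nonnegative, with $\mathcal D(0)=0$.

\begin{lemma}\label{rsc}
Under Condition \ref{c5} there are positive constants $c_1,c_2,C_1$ such that, with probability tending to one,
\begin{equation}\label{curv}
\mathcal D(\delta)\ge c_2\min(\|\delta\|_2^2,\|\delta\|_2)
\end{equation}
for all $\delta$ with $\|\delta\|_2\ge C_1n^{-1/2}$ and $\|\delta\|_1\le c_1(n/\log\bar p)^{1/2}\|\delta\|_2$.
\end{lemma}

\begin{proof}
Write $\delta=\rho w$ with $\|w\|_2=1$, and take $c_1\le1$. By convexity, it suffices to treat $\rho\le\rho_*$, where $\rho_*\le1$ is a constant chosen below.

\emph{Step 1: a population bound.} Under $Q$, let $W'$ be a conditionally independent copy of $W$ given $U$. By Condition \ref{c5}, $E(W-W')^2\ge c$ and $E(W-W')^4\le C$. The Paley--Zygmund inequality gives a constant $a>0$ such that $|W-W'|\ge4a$ with probability at least $c$. For any function $k$ of time, this event implies that $|W+k(U)|$ or $|W'+k(U)|$ is at least $2a$. Each inspection time equals $R$ with conditional probability at least $c$. So there is a constant $\pi_*>0$ such that
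\begin{equation}\label{smallball}
P\{R<\infty,\ |W+k(R)|\ge2a\}\ge4\pi_*\qquad\text{for every }k .
\end{equation}

\emph{Step 2: an empirical bound.} Let $\chi(y)=\min\{(|y|-1)_+,1\}$. For $k\in\mathcal G$, put
\[
S=I(R<\infty)\,\chi\Big\{\frac{W+k(R)/\rho}{a}\Big\}-\chi(2\rho_*W).
\]
Then $S$ is at most the indicator of the event
\begin{equation}\label{event}
R<\infty,\qquad |\rho W+k(R)|\ge a\rho,\qquad |\rho W|\le1 .
\end{equation}
By \eqref{smallball} and Markov's inequality, $PS\ge3\pi_*$ once $\rho_*$ is small. Fix such a $\rho_*$.

Let $\sigma_i$ be independent random signs. Summation by parts in the order of the $R_i$, with Doob's inequality, gives $E\sup_{k\in\mathcal G}|n^{-1}\sum_i\sigma_ik(R_i)|\le Cn^{-1/2}$. Also $E\|n^{-1}\sum_i\sigma_iZ_i\|_\infty\le C(\log\bar p/n)^{1/2}$. By symmetrization and contraction,
\[
E\sup_{w,\rho,k}|(\Pn-P)S|\le C(c_1+1/C_1).
\]
Choose $c_1$ small and $C_1$ large, so that the right side is at most $\pi_*/2$. By the bounded differences inequality, $\inf_{w,\rho,k}\Pn S\ge2\pi_*$ with probability tending to one. By Lemma \ref{rate}, the fraction of subjects that are bad for $(\hat\beta,\hat H)$ tends to zero. So, for every $(w,\rho,k)$, at least $\pi_*n$ good subjects satisfy \eqref{event}.

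\emph{Step 3: curvature.} Let $H$ be real-valued and nondecreasing, and take $k=\clip_2(H-H_0-\hat g)$. Since $H_0+\hat g$ is bounded and monotone, truncating $H$ at a large constant does not change $k$. Thus $k\in\mathcal G$. Put $u=H+(\hat\beta+\delta)^\top Z$. A good subject has $\hat H=H_0+\hat g$ at its active endpoints. If it also satisfies \eqref{event}, then
\[
|u_R-\hat u_R|=|H(R)-\hat H(R)+\rho W|\ge|k(R)+\rho W|\ge a\rho .
\]
For such a subject, $\ell$ is strongly concave within distance $c_0$ of $\hat u$, by Lemma \ref{concave}(a). For a smooth convex function $\varphi$ on $[0,t_0]$,
\[
\tfrac12\varphi(0)+\tfrac12\varphi(t_0)-\varphi(t_0/2)=\tfrac12\int_0^{t_0}\min(t,t_0-t)\varphi''(t)\,dt .
\]
Applying this to $-\ell$ on the segment from $\hat u$ to $u$ gives
\[
\ell\{(u+\hat u)/2\}\ge\{\ell(u)+\ell(\hat u)\}/2+c\rho^2,
\]
which is trivial if $\ell(u)=-\infty$. All other subjects satisfy the same inequality without the last term. Average over subjects, and take the supremum over $H$. This yields
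\[
l_{pn}(\hat\beta)+\tfrac12G^\top\delta\ \ge\ l_{pn}(\hat\beta+\delta/2)\ \ge\ \tfrac12l_{pn}(\hat\beta)+\tfrac12l_{pn}(\hat\beta+\delta)+c\rho^2,
\]
and so $\mathcal D(\delta)\ge2c\rho^2$.
\end{proof}

Put $\kappa=1/C_0$, and work on the events of Lemmas \ref{sup} and \ref{rsc}. For small $\kappa$, Lemma \ref{sup} and \eqref{sd} give
\begin{equation}\label{facts}
G_j=0\ \text{ and }\ |\hat\beta_j|\ge d\ge2\alpha\theta\quad(j\le s),\qquad \|G\|_\infty\le C\kappa\theta\le\theta/4,\qquad \theta\sqrt s\le C\kappa .
\end{equation}
Moreover, $1/\theta\le\kappa(n/\log\bar p)^{1/2}$ and $\theta\sqrt n\to\infty$. So, for any given constant $C$ and small enough $\kappa$,
\begin{equation}\label{use}
\text{\eqref{curv} holds whenever }\|\delta\|_2\ge\theta/2\ \text{ and }\ \theta\|\delta\|_1\le C\|\delta\|_2 .
\end{equation}
For $\beta\in\R^p$, write $\delta=\beta-\hat\beta$ and $\rho=\|\delta\|_2$, and define
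\[
A=\{j\le s:|\beta_j|<\alpha\theta\},\quad J=\{j>s:|\beta_j|>\theta/2\},\quad J'=\{j>s:|\beta_j|\le\theta/2\}.
\]
We have $|\delta_j|\ge d/2$ on $A$ and $|\delta_j|>\theta/2$ on $J$. Hence
\begin{equation}\label{count}
\theta\sqrt{|A|}\le2\kappa\rho,\qquad\theta\sqrt{|J|}\le2\rho,\qquad A=J=\emptyset\ \text{ if }\rho<\theta/2 .
\end{equation}

\emph{Part (a).} We use only three properties of the penalty $q=p_\theta$, all of which follow from Conditions \ref{c1} and \ref{c6}:
\begin{equation}\label{q}
q(0)=0,\qquad \tfrac12\theta\min(t,\theta/2)\le q(t)\le\alpha\theta^2,\qquad q\text{ is constant on }[\alpha\theta,\infty).
\end{equation}
Suppose that $\mathcal C(\beta)\ge\mathcal C(\hat\beta)$. Then
\begin{equation}\label{basic0}
\tfrac14\theta^2|J|+\tfrac12\theta\|\delta_{J'}\|_1\le l_{pn}(\beta)-l_{pn}(\hat\beta)+\alpha\theta^2|A| .
\end{equation}
The likelihood is a product of probabilities, so $l_{pn}(\beta)\le0$, while $l_{pn}(\hat\beta)\ge\Pn\ell(u^0)\ge-C$. Thus $\theta^2|J|\le C$. Combining this with \eqref{facts} and \eqref{count} gives
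\[
\theta\sqrt{|J|}\le C\min(\rho,1),\qquad \theta\sqrt{|A|}\le C\kappa\min(\rho,1).
\]
Now substitute $l_{pn}(\beta)-l_{pn}(\hat\beta)=G^\top\delta-\mathcal D(\delta)$ in \eqref{basic0}. By \eqref{facts},
\begin{equation}\label{basic}
\mathcal D(\delta)+\tfrac14\theta\|\delta_{J'}\|_1\le C\kappa\theta\sqrt{|J|}\,\rho+\alpha\theta^2|A|\le C\kappa\min(\rho^2,\rho).
\end{equation}
It follows that $\theta\|\delta\|_1\le\theta(\sqrt s+\sqrt{|J|})\rho+\theta\|\delta_{J'}\|_1\le C\rho$.

If $\rho\ge\theta/2$, then \eqref{basic} contradicts \eqref{use} for small $\kappa$. So $\rho<\theta/2$ and $A=J=\emptyset$. The first inequality in \eqref{basic} then gives $\beta_2=0$ and $\mathcal D(\delta)=0$. Thus $\beta$ is an oracle NPMLE. Conversely, by Lemma \ref{sup}, the first $s$ coordinates of every oracle NPMLE exceed $\alpha\theta$ in absolute value, so all of them give the same value of $\mathcal C$. This proves (a).

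\emph{Part (b).} Let $\rho_k,A_k,J_k,J_k'$ correspond to $\beta^{(k)}$. We have $\theta\le\rho_0=\|\hat\beta\|_2\le C$. Assume inductively that $\rho_k\le\rho_0$. The weights in \eqref{lla} lie in $[0,\theta]$, vanish on $\{1,\dots,s\}\setminus A_k$, and are at least $\theta/2$ on $J_k'$. So any $\beta$ at which the objective in \eqref{lla} is at least its value at $\hat\beta$ satisfies
\begin{equation}\label{llabasic}
\mathcal D(\delta)+\tfrac14\theta\|\delta_{J_k'}\|_1\le t_k\rho,\qquad t_k:=\theta\sqrt{|A_k|}+\|G\|_\infty\sqrt{|J_k|}\le C\kappa\rho_k .
\end{equation}
As before, $\theta\|\delta\|_1\le C\rho$. By \eqref{use}, either $\rho<\theta/2$ or $c_2\min(\rho,1)\le t_k$. For small $\kappa$ we have $t_k<c_2$, and so
\[
\rho<\theta/2\qquad\text{or}\qquad\rho\le t_k/c_2\le\rho_k/2 .
\]
Hence the superlevel set is compact, $\beta^{(k+1)}$ exists, $\rho_{k+1}$ obeys this alternative, and the induction continues.

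Since $t_0=\theta\sqrt s$, we have $\rho_1\le C\theta\sqrt s$. With Lemma \ref{sup}, this gives the bound for the lasso. The distance is then at least halved at each step until it falls below $\theta/2$, which takes at most $C+\log_2s$ steps. Once $\rho_k<\theta/2$, we have $t_k=0$ by \eqref{count}. Then \eqref{llabasic} shows that $\beta^{(k+1)}$ is an oracle NPMLE, and $\rho_{k+1}<\theta/2$ again. \qed

\subsection{Proof of Theorem \ref{t4}}

Put $\theta^2=a_n/(2n)$ and $q(t)=\theta^2I(t\ne0)$. Minimizing the GIC is the same as maximizing $l_{pn}(\beta)-\sum_jq(|\beta_j|)$ and choosing a maximizing $H$. This $q$ satisfies \eqref{q} with $\alpha=1$. The assumptions make $r_n/\theta$ and $\theta/d$ smaller than any prescribed constant when $C_0$ is large. Lemmas \ref{sup} and \ref{rsc} with $b=0$ concern only oracle NPMLEs. The proof of Theorem \ref{t3}(a) therefore applies without change.

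For the last assertion, Theorem \ref{t3} shows that the candidates include an oracle NPMLE. Any candidate with the smallest GIC is then a global minimizer of the GIC, and so is an oracle NPMLE. Its support is $\{1,\dots,s\}$ by Lemma \ref{sup}. \qed

\subsection{Proof of Proposition \ref{p1}}

Let $K=1$ and $\Lambda_0(t)=t$, and let $V_1$ be uniform on $[1,2]$ and independent of $Z$. Let $Z$ be uniform on $\{-1,1\}^p$ conditioned on $|\sum_{j<s}Z_j|\le4\sqrt s$. The conditioning event is symmetric and has probability at least $15/16$. So $Z$ is centered and sub-Gaussian with a universal constant. Before conditioning, $E(w^\top Z)^4\le3$ for unit $w$. By the Cauchy--Schwarz inequality, the variance after conditioning is thus at least $1-\sqrt3/4$.

For $j=s,\dots,p$, let the $j$th model have coefficients $2d$ on $\{1,\dots,s-1,j\}$ and zero elsewhere. Its linear predictor is bounded by $10$, so Conditions \ref{c2}--\ref{c5} hold. The linear predictors of two models differ by at most $4d$, and the conditional failure probabilities are bounded away from $0$ and $1$. The Kullback--Leibler divergence between the laws of two samples is therefore at most $Cnd^2$. By Fano's inequality, the largest error probability is at least
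\[
1-\frac{Cnd^2+\log2}{\log(p-s+1)},
\]
which exceeds $1/2$ for small $c$ and large $n$. \qed

\subsection{Proof of Proposition \ref{p2}}

(a) Apart from \eqref{l2}, the proofs of Theorems \ref{t1}, \ref{t3} and \ref{t4} use Condition \ref{c4} only through Lemma \ref{sup}. Use the second assertion of that lemma in place of the first.

(b) We use a hypercube of perturbations, as in Assouad's method. The baseline has small oscillations that the oracle NPMLE cannot learn, and the irrelevant covariate is correlated with them.

Fix a nonzero infinitely differentiable function $\varphi$, supported in $(0,1)$, with $|\varphi|\le1/2$ and $|\varphi'|\le1/2$. Let $N\ge1$ be a constant and $m=\lceil Nn^{1/3}\rceil$. For $\sigma\in\{-1,1\}^m$ and $t\in[1,2]$, put
\[
h_\sigma(t)=\sum_{j=1}^m\sigma_j\varphi\{m(t-1)-j+1\},\qquad H_0(t)=t+h_\sigma(t)/m .
\]
Then $H_0'\in[1/2,3/2]$. Let $K=1$, and let $V=V_1$ be uniform on $[1,2]$. Let $Z_2\in\{-1,1\}$ satisfy $E(Z_2\mid V)=h_\sigma(V)$, and let $Z_1$ be a random sign independent of $(V,Z_2)$. With $\beta_0=(1,0)^\top$, Conditions \ref{c2}, \ref{c3} and \ref{c5} hold with a universal $C_*$. The constants and probability bounds in the preceding lemmas are therefore uniform in $\sigma$ and $N$.

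Choose an oracle NPMLE $(\hat\beta,\hat H)$ as a function of the reduced data $\mathcal O=(L_i,R_i,Z_{i1})_{i\le n}$. Apply Lemma \ref{expansion} with $b=0$, $W=Z_2$, $\phi=0$ and $\nu=\log n$. With probability tending to one,
\begin{equation}\label{lb1}
\dot l_{pn,2}(\hat\beta)=-E\{\mu(H_0(V)+Z_1)\,\hat z\,h_\sigma(V)\}+O(\sqrt{\log n/n}).
\end{equation}
Here $\mu=f^2/\{F(1-F)\}$, and $E$ integrates over a new subject.

Put $z^*=\hat x+\clip_B\{\hat H(V)-V\}$ and $\hat k(t)=E\{\mu(V+Z_1)z^*\mid V=t\}$. The function $\hat k$ depends on $\mathcal O$ alone. We always have $|z^*-\hat z|\le1/m$. Moreover, $z^*-\hat z=h_\sigma/m$ except where $|\hat g|\ge B-1$, and by Lemma \ref{rate} that set has measure at most $Cn^{-2/3}$. Replacing $H_0(V)$ by $V$ inside $\mu$ changes \eqref{lb1} by at most $Cn^{-1/3}/m$. So, with probability tending to one, $\|\hat k\|\le Cn^{-1/3}$ and
\begin{equation}\label{lb2}
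\dot l_{pn,2}(\hat\beta)=\frac1mE\{\mu(V+Z_1)h_\sigma^2(V)\}-\int_1^2\hat k\,h_\sigma+O(\sqrt{\log n/n}).
\end{equation}
The first term on the right is at least $c_3/m$, for a constant $c_3>0$.

Now draw $\sigma$ uniformly. The likelihood of $\mathcal O$ factors over the $m$ cells of $[1,2]$. Given $\mathcal O$, the signs $\sigma_j$ are therefore independent, with means $\bar\sigma_j$, say. Condition on all $(V_i,Z_{i1})$, and let $q_+$ and $q_-$ be the laws of the failure indicators in cell $j$ when $\sigma_j=1$ and $\sigma_j=-1$. The conditional mean of $\bar\sigma_j^2$ is
\[
\frac12\sum\frac{(q_+-q_-)^2}{q_++q_-}\le\sum(\sqrt{q_+}-\sqrt{q_-})^2\le\mathrm{KL}(q_+,q_-).
\]
Each subject in the cell contributes at most $C/m^2$ to the divergence. Hence $E\bar\sigma_j^2\le Cn/m^3\le CN^{-3}$.

By the Cauchy--Schwarz inequality, the squared conditional mean of $\int\hat kh_\sigma$ given $\mathcal O$ is at most $\|\hat k\|^2m^{-1}\sum_j\bar\sigma_j^2$, and its conditional variance is at most $\|\hat k\|^2/m$. Therefore
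\[
E\Big[\Big(\int_1^2\hat k\,h_\sigma\Big)^2I(\|\hat k\|\le Cn^{-1/3})\Big]\le Cn^{-2/3}(N^{-3}+m^{-1}).
\]
By Markov's inequality, $|\int\hat kh_\sigma|>c_3/(2m)$ has probability at most $C/N+o(1)$. Choose $N$ with $C/N<\epsilon/2$. By \eqref{lb2}, for each large $n$ there is a fixed $\sigma$ under which $\dot l_{pn,2}(\hat\beta)>c_3/(4m)$ with probability at least $1-\epsilon$.

All oracle NPMLEs share the same gradient. Indeed, the supporting hyperplane of $l_{pn}$ at one of them also touches $l_{pn}$ at any other, and $l_{pn}$ is differentiable.

Finally, suppose that $\beta$ is a local maximizer of $\mathcal C$ with $\beta_2=0$ and $|\beta_1|>\alpha\theta$. The penalty is locally constant in $\beta_1$, so $\beta$ is an oracle NPMLE by concavity. Local maximality in $\beta_2$ requires $|\dot l_{pn,2}(\beta)|\le\theta$. On the event just described, this is impossible when $\theta\le c_3n^{-1/3}/(8N)$. \qed

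\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Bradic, J., Fan, J. and Jiang, J. (2011). Regularization for Cox's proportional hazards model with NP-dimensionality. \emph{Ann. Statist.} 39, 3092--3120.
\item Burridge, J. (1981). A note on maximum likelihood estimation for regression models using grouped data. \emph{J. R. Stat. Soc. B} 43, 41--45.
\item Ekvall, K. O. and Bottai, M. (2023). Concave likelihood-based regression with finite-support response variables. \emph{Biometrics} 79; arXiv:2203.04582.
\item Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} 96, 1348--1360.
\item Fan, J. and Lv, J. (2011). Nonconcave penalized likelihood with NP-dimensionality. \emph{IEEE Trans. Inform. Theory} 57, 5467--5484.
\item Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. \emph{Ann. Statist.} 42, 819--849.
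\item Fan, Y. and Tang, C. Y. (2013). Tuning parameter selection in high dimensional penalized likelihood. \emph{J. R. Stat. Soc. B} 75, 531--552.
\item Huang, J. (1996). Efficient estimation for the proportional hazards model with interval censoring. \emph{Ann. Statist.} 24, 540--568.
\item Li, C., Pak, D. and Todem, D. (2020). Adaptive lasso for the Cox regression with interval censored and possibly left truncated data. \emph{Stat. Methods Med. Res.} 29, 1243--1255.
\item Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Springer.
\item Mendelson, S. (2015). Learning without concentration. \emph{J. ACM} 62, Article 21.
\item Murphy, S. A. and van der Vaart, A. W. (2000). On profile likelihood. \emph{J. Amer. Statist. Assoc.} 95, 449--465.
\item Nishiyama, Y. (2026). Oracle high-dimensional $M$-estimation via orthogonal projection and scale-adaptive reparameterization. arXiv:2609.19558.
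\item Pak, D., Zhang, J., Wu, D., Weng, H. and Li, C. (2024). Variable selection in ultra-high dimensional feature space for the Cox model with interval-censored data. arXiv:2405.01275.
\item Pratt, J. W. (1981). Concavity of the log likelihood. \emph{J. Amer. Statist. Assoc.} 76, 103--106.
\item Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Wang, L., Kim, Y. and Li, R. (2013). Calibrating nonconvex penalized regression in ultra-high dimension. \emph{Ann. Statist.} 41, 2505--2536.
\item Zeng, D., Mao, L. and Lin, D. Y. (2016). Maximum likelihood estimation for semiparametric transformation models with interval-censored data. \emph{Biometrika} 103, 253--271.
\item Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. \emph{Ann. Statist.} 38, 894--942.
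\item Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. \emph{Statist. Sci.} 27, 576--593.
\item Zhang, J., Li, C. and Weng, H. (2023). Post-selection inference for the Cox model with interval-censored data. arXiv:2306.13870.
\item Zhang, T. (2013). Multi-stage convex relaxation for feature selection. \emph{Bernoulli} 19, 2277--2293.
\item Zhao, H., Wu, Q., Li, G. and Sun, J. (2020). Simultaneous estimation and variable selection for interval-censored data with broken adaptive ridge regression. \emph{J. Amer. Statist. Assoc.} 115, 204--216.
\item Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. \emph{Ann. Statist.} 36, 1509--1533.
\end{list}}

\end{document}
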